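# FedAdamW Revisited: A Short Convergence Proof and the Limits of Heterogeneity-Free Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liu et al. (2025) states that FedAdamW converges at the rate $\mathcal O(\sqrt{L\Delta\sigma_l^2/(SKR\epsilon^2)}+L\Delta/R)$ for arbitrarily heterogeneous clients. We show that this statement is false, so it has no proof at full strength, and we give a short proof of a corrected version. There are two independent obstructions: (1) for any fixed $\beta_2$, three convex clients with exact gradients keep the gradient norm constant, whatever the step sizes; and (2) under partial participation, no algorithm attains the stated rate. The corrected theorem uses the original assumptions and makes both effects explicit. Its proof consists of one descent inequality, one geometric sum and one scalar lemma. Under full participation it gives the stated rate in two cases: for the original update rule with noisy gradients, $\beta_2$ near one and $R$ large; and for every $R$ if a server step size is used and the preconditioner is frozen within each round.

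## 1 Introduction

In federated learning (FL), clients take several optimization steps on their own data between communications. **FedAdamW** (Liu et al. 2025) makes these steps adaptive. It shares block means of the second-moment estimate and adds the previous global update to every local step.

Theorem 1 of that paper concerns the case $\beta_1=\lambda=0$. Assuming smoothness, bounded variance and bounded stochastic gradients, it asserts

$$
\mathcal G_R:=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla f(x^r)\|^2\ \lesssim\ \sqrt{\frac{L\Delta\sigma_l^2}{SKR\epsilon^2}}+\frac{L\Delta}{R}.\tag{1}
$$

Here $S$ clients take $K$ local steps in each of $R$ rounds, and $\Delta=f(x^0)-\inf f$. The statement gives no step sizes, so we read it as saying that some tuning achieves (1). We also let the hidden constant depend on $\epsilon$ and on the gradient bound. *Even on this reading, a proof meets three challenges:*

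- **Challenge 1: Preconditioner mismatch.** Clients divide their gradients by different numbers, so the average direction can point uphill.
- **Challenge 2: Client sampling.** The choice of clients is a source of noise that $\sigma_l$ does not measure.
- **Challenge 3: Client drift and momentum.** Gradients are taken at different points and mixed with earlier updates.

The third has a short solution. Each of the first two refutes (1).

**Our contributions** are the following.

- **A corrected theorem with a short proof.** Theorem 1 below bounds $\mathcal G_R$ under the original assumptions, for every $S$, $K$ and $\alpha,\beta_2\in[0,1)$. It needs no recursion for client drift or for the error of a gradient estimator.
- **Recovery of the stated rate.** Corollary 1 gives explicit conditions under which (1) holds.
- **Counterexamples.** Theorems 2 and 3 disprove (1) in general. They also show that our sampling term and our error floor $(1-\beta_2^K)^2$ cannot be removed.

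We address the theorem and Algorithm 2 as printed in the main text of Liu et al. (2025). We did not have their appendix, and we use none of their lemmas. Their generalization bound is not considered.

## 2 Related Work

**• Momentum and Heterogeneity.** The global correction appears in FedCM (Xu et al. 2021). Cheng et al. (2024) proved the non-adaptive analogue of (1) for this method, with full participation and a server step size. Their argument couples a descent lemma to recursive bounds on estimator error and client drift. Liu et al. (2026) use an estimator-error recursion for preconditioned methods. We use instead the standard heavy-ball change of variables (Ghadimi et al. 2015; Yu et al. 2019), which also appears in the FedCM analysis. Part of our saving comes from bounded gradients, which Liu et al. (2025) assume and Cheng et al. do not.

**• Bias of Local Adaptivity.** Client-specific preconditioners are known to cause non-convergence (Chen et al. 2020; Wang et al. 2021; Chen et al. 2025). The mechanism, damping of large gradients, goes back to Reddi et al. (2018). Our three-client example follows these works. It adds that the failure survives second-moment averaging, bias correction and every tuning of the global correction, and it quantifies the failure in $\beta_2$.

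The closest upper bound we know is that of Liu (2026). It has the same four kinds of terms as ours, and that paper also gives a two-client example with a nonstationary fixed point. Its analysis excludes momentum and assumes a bound on the mismatch. We include the global correction and derive the mismatch bound from the algorithm.

**• Shared Preconditioners.** Comparing an adaptive step with one determined by the past is standard (Zaheer et al. 2018; Reddi et al. 2021). Our Lemma 1 is a variant of the logarithmic summation used for AdaGrad and Adam (Défossez et al. 2022). Freezing optimizer statistics during a round is the idea of Mime (Karimireddy et al. 2020a). Separate client and server step sizes are used in SCAFFOLD (Karimireddy et al. 2020b).

## 3 FL Problem Setup

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$ and assume $0<\Delta<\infty$. In round $r=0,\dots,R-1$, the server draws a fresh uniform subset $\mathcal S_r$ of $S$ clients. We write $\operatorname{avg}$ for the mean over $i\in\mathcal S_r$ and $1\le k\le K$. Products, quotients and roots of vectors are taken coordinatewise.

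**FedAdamW with $\beta_1=\lambda=0$.** Fix $\epsilon>0$ and a partition of the coordinates into blocks. Initialize $\bar v^0=0$, as the bias correction presupposes, and $\Delta_G^0=0$, which is how we read the source's condition $g^0=0$.

Each selected client starts from $x_i^{r,0}=x^r$ and $v_i^{r,0}=\bar v^r$. For $k=1,\dots,K$, it draws a stochastic gradient $g_i^{r,k}$ at $x_i^{r,k-1}$ and sets

$$
v_i^{r,k}=\beta_2v_i^{r,k-1}+(1-\beta_2)(g_i^{r,k})^2,\qquad
\hat v_i^{r,k}=\frac{v_i^{r,k}}{1-\beta_2^{rK+k}},
$$

$$
x_i^{r,k}=x_i^{r,k-1}-\eta\Big(\frac{g_i^{r,k}}{\sqrt{\hat v_i^{r,k}}+\epsilon}+\alpha\Delta_G^r\Big).\tag{2}
$$

The server obtains $\bar v^{r+1}$ by averaging $v_i^{r,K}$ over the selected clients and within each block. It then sets

$$
\Delta_G^{r+1}=\frac1{SK\eta}\sum_{i\in\mathcal S_r}(x^r-x_i^{r,K}),\qquad x^{r+1}=x^r-\gamma\Delta_G^{r+1}.\tag{3}
$$

The printed algorithm has $\gamma=\eta K$. We also allow other server step sizes $\gamma$.

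Put $\hat v^0=0$ and $\hat v^r=\bar v^r/(1-\beta_2^{rK})$ for $r\ge1$. The **frozen variant** uses $\hat v^r$ in place of $\hat v_i^{r,k}$ in (2) and is otherwise unchanged.

## 4 Challenges of Analyzing FedAdamW

**Challenge 1: Preconditioner Mismatch.** Unrolling the second moment gives

$$
\hat v_i^{r,k}=(1-w_{r,k})\hat v^r+w_{r,k}s_i^{r,k},\qquad w_{r,k}=\frac{1-\beta_2^k}{1-\beta_2^{rK+k}},\tag{4}
$$

where $s_i^{r,k}$ is a convex combination of $(g_i^{r,1})^2,\dots,(g_i^{r,k})^2$. The weight $w_{r,k}$ on the client's own data does not shrink with the step size.

Write $q=\beta_2^K$ and $w_r=w_{r,K}=(1+q+\dots+q^r)^{-1}$. Then $w_r$ is nonincreasing in $r$, and

$$
\tfrac kK w_r\le w_{r,k}\le w_r,\qquad \max\{1-q,\tfrac1{r+1}\}\le w_r\le 1-q+\tfrac1{r+1}.\tag{5}
$$

The first pair holds because $1-\beta_2^k\ge\frac kK(1-\beta_2^K)$ and $1-w_{r,k}$ is nonincreasing in $k$. The second follows from $w_r=1-q+q^{r+1}/(1+\dots+q^r)$ and the definition of $w_r$. We measure the mismatch by

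$$
M=\frac1R\sum_{r<R}\mathbb E\operatorname{avg}\big\|\sqrt{\hat v_i^{r,k}}-\sqrt{\hat v^r}\big\|^2,
$$

and set $M=0$ for the frozen variant.

**Challenge 2: Client Sampling.** The variance of one round of gradients is governed by

$$
\sigma^2=\frac{\sigma_l^2}{SK}+\frac{N-S}{S(N-1)}\zeta^2,\qquad
\zeta^2=\sup_x\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2.
$$

The second term is zero when $S=N$.

**Challenge 3: Client Drift and Momentum.** Equations (2) and (3) give

$$
\Delta_G^{r+1}=\alpha\Delta_G^r+\operatorname{avg}\frac{g_i^{r,k}}{\sqrt{\hat v_i^{r,k}}+\epsilon}.\tag{6}
$$

The server therefore runs a heavy-ball method. One shift of the iterate removes the momentum, and we compare every local gradient directly with the gradient at the shifted point.

## 5 Theoretical Analysis

### 5.1 Convergence Analysis

We use Assumptions 1–3 of the source.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

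**Assumption 2 (Bounded variance).** Given the selected clients and all earlier samples, $g_i^{r,k}$ has mean $\nabla f_i(x_i^{r,k-1})$ and variance at most $\sigma_l^2$.

**Assumption 3 (Bounded gradients).** Every stochastic gradient satisfies $\|g\|_\infty\le G$.

Assumption 3 implies $\zeta^2\le dG^2$, so using $\zeta$ adds no hypothesis. Put $\kappa=(G+\epsilon)/\epsilon$.

**Theorem 1 (Convergence for non-convex functions).** *Let Assumptions 1–3 hold and let $\alpha,\beta_2\in[0,1)$. Choose*

$$
h=\min\Big\{\frac{1-\alpha}{4L},\sqrt{\frac{\Delta}{L\sigma^2R}}\Big\},\qquad \gamma=(1-\alpha)\epsilon h,\qquad 0<\eta K\le\gamma,
$$

*where the second entry of the minimum is $\infty$ if $\sigma=0$. Then FedAdamW and its frozen variant satisfy*

$$
\mathcal G_R\le\kappa\Big(12\sqrt{\frac{L\Delta\sigma^2}{R}}+\frac{16L\Delta}{(1-\alpha)R}+6\mathcal E\Big),\qquad
\mathcal E=\frac{G^2}{\epsilon^2}\big(d(L\eta K)^2+M\big),\tag{7}
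$$

*and*

$$
M\le43\,dG^2\Big((1-\beta_2^K)^2+\frac1R\Big).\tag{8}
$$

Appendix A contains the proof. When $S=N$, the first term of (7) equals $12(G+\epsilon)\sqrt{L\Delta\sigma_l^2/(SKR\epsilon^2)}$, so the first two terms are those of (1). It remains to make $\mathcal E$ small.

**Corollary 1 (When the stated rate holds).** *In Theorem 1, let $S=N$ and fix $\alpha$. The constant in (1) below depends only on $G$, $\epsilon$ and $\alpha$.*

*(a) Take the printed rule $\gamma=\eta K$, with $\sigma_l>0$ and $1-\beta_2\le1/(K\sqrt R)$. Then (1) holds whenever $R\ge C_1^2/(L\Delta\sigma^2)$, where $C_1=dG^2(L\Delta/\sigma^2+86G^2/\epsilon^2)$.*

*(b) Take $\eta K\le\min\{\gamma,\frac\epsilon G\sqrt{\Delta/(dLR)}\}$ and $1-\beta_2\le1/(K\sqrt R)$. For all $R\geq 1$ and $\sigma_l\ge0$, (1) holds up to the additive term $516\kappa dG^4/(\epsilon^2R)$.*

*(c) With $\eta$ as in (b), the frozen variant satisfies (1) for all $R\geq 1$, $\sigma_l\ge0$ and $\beta_2\in[0,1)$.*

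*For $S<N$, all three statements hold with $\sigma_l^2/(SK)$ replaced by $\sigma^2$ in (1).*

*Proof.* The condition on $\beta_2$ gives $1-\beta_2^K\le R^{-1/2}$, so $M\le86dG^2/R$. In (a), $(L\eta K)^2\le\epsilon^2L\Delta/(\sigma^2R)$, and hence $\mathcal E\le C_1/R\le\sqrt{L\Delta\sigma^2/R}$. In (b) and (c), the first term of $\mathcal E$ is at most $L\Delta/R$. In (c), also $M=0$. ∎

### 5.2 Lower Bounds

The instances below are convex and one-dimensional. They have exact gradients and satisfy Assumptions 1–3 with $G\le2$.

**Theorem 2 (Mismatch).** *Let $\epsilon>0$, $\beta_2\in[0,1)$, $K,R\ge1$ and $0<\omega\le w_{R-1}$. There is an instance with $S=N=3$, depending only on $\omega$ and $\epsilon$, on which FedAdamW has*

$$
|f'(x^r)|^2=\frac43L\Delta=\frac{\omega^2}{256(2+\epsilon)^2}\qquad(0\le r\le R)
$$

*for all $\eta,\gamma>0$ and $\alpha\ge0$, even if these vary between rounds.*

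By (5), the choice $\omega=1-\beta_2^K$ is allowed for every $R$. On this single instance, $\mathcal G_R$ is a positive constant, while the right side of (1) tends to zero. This disproves (1) for the source's value $\beta_2=0.999$ and for every other fixed value. It also shows that the floor $(1-\beta_2^K)^2$ in Theorem 1 has the right order when $d$, $G$ and $\epsilon$ are fixed.

The choice $\omega=1/R$ is allowed for every $\beta_2$. It gives $\mathcal G_R=\frac43L\Delta$, whereas (1) with $\sigma_l=0$ promises $\mathcal O(L\Delta/R)$. Tuning $\beta_2$ therefore does not rescue (1), and some additive term is necessary in Corollary 1(b).

**Theorem 3 (Sampling).** *Let $S,R\ge1$ and $N=2SR$. Consider any algorithm that learns about the objectives only from $S$ uniformly sampled clients per round. There are two instances with $\sigma_l=0$ and the same $L,\Delta,G,\zeta$ such that, on at least one of them,*

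$$
\mathcal G_R\ge L\Delta\ge\tfrac12\sqrt{L\Delta\sigma^2/R}.
$$

Thus no change to the update rule gives (1) under partial participation with a constant independent of $N$. Both theorems are proved in Appendix B.

## 6 Conclusion

The rate (1) does not hold in the generality in which it was stated. Under the same assumptions, a short descent argument proves it with explicit terms for sampling, mismatch and drift, and Corollary 1 gives conditions under which the original rate is recovered. The sampling term and the mismatch floor are unavoidable. We do not claim that the drift term, the $1/R$ term in (8), or the dependence on $d$ and $\kappa$ is optimal. In particular, $\kappa$ is large for the usual value $\epsilon=10^{-8}$.

## Appendix A: Proof of Theorem 1

### A.1 The Descent Bound

For the frozen variant, read $\hat v^r$ for $\hat v_i^{r,k}$ throughout this subsection. By (4) and induction, all entries of $\hat v^r$ and $\hat v_i^{r,k}$ lie in $[0,G^2]$. Hence

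$$
P_r=\operatorname{diag}\Big(\frac{\epsilon}{\sqrt{\hat v^r}+\epsilon}\Big)\quad\text{satisfies}\quad\kappa^{-1}I\preceq P_r\preceq I.
$$

Write $\|y\|_r^2=\langle y,P_ry\rangle$, so that $\|P_ry\|^2\le\|y\|_r^2\le\|y\|^2$. Write $[X_r]=\frac1R\sum_{r<R}\mathbb EX_r$. All such means below are finite by Assumption 3.

**Step 1: Remove the momentum.** Set

$$
m^r=\epsilon\Delta_G^r,\qquad u^r=\operatorname{avg}\frac{\epsilon\,g_i^{r,k}}{\sqrt{\hat v_i^{r,k}}+\epsilon},\qquad z^r=x^r-\alpha hm^r.
$$

By (3) and (6),

$$
m^{r+1}=\alpha m^r+u^r,\qquad z^{r+1}=x^r-hm^{r+1}=z^r-hu^r,\qquad z^0=x^0.
$$

By (2), $x_i^{r,k}-z^r$ equals $\alpha(h-\eta k/\epsilon)m^r$ minus $k$ steps, each of norm at most $\eta\sqrt d\,G/\epsilon$. Since $\eta K/\epsilon\le h$,

$$
\|x_i^{r,k}-z^r\|\le h\|m^r\|+\eta K\sqrt d\,G/\epsilon\qquad(0\le k\le K).\tag{9}
$$

**Step 2: Split the direction.** We have $u^r=P_r(a^r+e^r+\xi^r)$, where $a^r=\nabla f(z^r)$ and

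$$
\begin{aligned}
\xi^r&=\operatorname{avg}\big(g_i^{r,k}-\nabla f_i(x_i^{r,k-1})\big)+\big(\operatorname{avg}\nabla f_i(z^r)-a^r\big),\\
e^r&=\operatorname{avg}\big(\nabla f_i(x_i^{r,k-1})-\nabla f_i(z^r)\big)+\operatorname{avg}\Big(g_i^{r,k}\,\frac{\sqrt{\hat v^r}-\sqrt{\hat v_i^{r,k}}}{\sqrt{\hat v_i^{r,k}}+\epsilon}\Big).
\end{aligned}
$$

Condition on the history before round $r$, which determines $z^r$ and $P_r$. Given $\mathcal S_r$, the first part of $\xi^r$ is a mean of $SK$ martingale differences. The second part is the centered mean of a sample without replacement, and is a function of $\mathcal S_r$. The two parts are therefore orthogonal, and $\xi^r$ has conditional mean zero and conditional second moment at most $\sigma^2$.

Define

$$
A=[\|a^r\|_r^2],\qquad Q=[\|a^r+e^r\|_r^2],\qquad T=L^2h^2[\|m^r\|^2].
$$

Smoothness, (9), Jensen's inequality and $(a+b+c)^2\le3(a^2+b^2+c^2)$ give $[\|e^r\|^2]\le3T+3\mathcal E$.

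**Step 3: Descend.** Smoothness gives

$$
f(z^{r+1})\le f(z^r)-h\langle a^r,u^r\rangle+\tfrac{Lh^2}2\|u^r\|^2.
$$

Here $\mathbb E\langle a^r,P_r\xi^r\rangle=0$, and

$$
2\langle a^r,P_r(a^r+e^r)\rangle=\|a^r\|_r^2+\|a^r+e^r\|_r^2-\|e^r\|_r^2,\qquad
\|u^r\|^2\le2\|a^r+e^r\|_r^2+2\|\xi^r\|^2.
$$

Take expectations, sum over $r$, and multiply by $2/(hR)$. Since $2Lh\le\frac12$,

$$
A+\frac Q2\le\frac{2\Delta}{hR}+2Lh\sigma^2+3T+3\mathcal E.\tag{10}
$$

**Step 4: Absorb the momentum.** Unroll

$$
m^r=\sum_{j<r}\alpha^{r-1-j}P_j(a^j+e^j)+\sum_{j<r}\alpha^{r-1-j}P_j\xi^j.
$$

By Cauchy–Schwarz, the first sum has squared norm at most $\frac1{1-\alpha}\sum_{j<r}\alpha^{r-1-j}\|a^j+e^j\|_j^2$. The second is a sum of martingale differences, so its second moment is at most $\sigma^2/(1-\alpha)$. Using $Lh\le(1-\alpha)/4$, we get

$$
4T\le8L^2h^2\Big(\frac{Q}{(1-\alpha)^2}+\frac{\sigma^2}{1-\alpha}\Big)\le\frac Q2+2Lh\sigma^2.
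$$

Adding this to (10) cancels $Q$ and leaves

$$
A+T\le\frac{2\Delta}{hR}+4Lh\sigma^2+3\mathcal E.
$$

Finally, $\|\nabla f(x^r)\|\le\|a^r\|+Lh\|m^r\|$, so

$$
\mathcal G_R\le2\kappa(A+T)\le\kappa\Big(\frac{4\Delta}{hR}+8Lh\sigma^2+6\mathcal E\Big).
$$

Substituting $h$ proves (7). ∎

This already completes the proof for the frozen variant.

### A.2 The Mismatch Bound

**Lemma 1.** *On every sample path,*

$$
\sum_{r<R}\operatorname{avg}\big\|\sqrt{\hat v_i^{r,k}}-\sqrt{\hat v^r}\big\|^2\le dG^2\Big(3+12\sum_{r<R}w_r^2\Big).
$$

By (5), $\sum_{r<R}w_r^2\le2R(1-q)^2+\pi^2/3$, so the lemma implies (8).

*Proof.* Rescale so that $G=1$. Fix a block and a round, and put $w=w_r$. Let $y$ and $y'$ be the values of $\hat v^r$ and $\hat v^{r+1}$ on the block. For a client $i$, a step $k$ and a coordinate in the block, let $p$ and $p'$ be the entries of $\hat v_i^{r,k}$ and $\hat v_i^{r,K}$, and put $D=|p-y|$. Means below are taken over these three indices. The mean of $p'$ is $y'$.

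By (4) and (5), we have $D\le w$, $|y'-y|\le w$ and $p\ge(1-w)y$. Also $v_i^{r,K}\ge\beta_2^{K-k}v_i^{r,k}$, which gives

$$
p'\ge\frac{\beta_2^{K-k}-q^{r+1}}{1-q^{r+1}}\,p\ge(1-w)p.
$$

Therefore

$$
D\le p-y+2wy\le p'-y+w(p+2y)\le p'-y+4w(y'+w).\tag{11}
$$

Next, $(\sqrt p+\sqrt y)^2\ge\max\{y,D\}\ge(y+2D)/3$. For $D>0$, it follows that

$$
(\sqrt p-\sqrt y)^2\le\frac{3D^2}{y+2D}\le\frac{3wD}{y+2w}\le\frac{3wD}{y'+w},
$$

and the resulting bound is trivial for $D=0$. Taking means and using (11),

$$
\operatorname{mean}(\sqrt p-\sqrt y)^2\le\frac{3w(y'-y)}{y'+w}+12w^2\le3\int_y^{y'}\frac{w\,d\tau}{\tau+w}+12w^2.
$$

The last step holds for either order of $y$ and $y'$, because the integrand is decreasing.

For $y\in[0,1]$, let $\Psi_r(y)=\int_y^1\frac{w_r\,d\tau}{\tau+w_r}$. This lies in $[0,1]$ and is nonincreasing in $r$. The integral above is thus at most $\Psi_r(y)-\Psi_{r+1}(y')$, and these differences telescope over $r$ to at most $1$. Multiply by the block size and sum over blocks. ∎

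## Appendix B: Proofs of the Lower Bounds

Let $H$ be the Huber function: $H(x)=x^2/2$ for $|x|\le1$, and $H(x)=|x|-\frac12$ otherwise. Then $H'$ is $1$-Lipschitz and $|H'|\le1$.

### B.1 Proof of Theorem 2

Put $\delta=\frac{3\omega}{32(2+\epsilon)}$ and $c=1-\delta\in[\frac12,1]$. Take

$$
f_1(x)=2x,\qquad f_2(x)=f_3(x)=-x+\delta H(x),\qquad x^0=1.
$$

Then $f=\frac{2\delta}3H$, $L=\delta$, $\Delta=\delta/3$ and $G=2$. On $[1,\infty)$ we have $|f'|^2=4\delta^2/9$, which is the claimed value.

We show by induction that $x^r\ge1$, that $\Delta_G^r\le0$, and that every gradient seen before round $r$ is $2$ or $-c$. This holds for $r=0$.

In round $r<R$, client 1 always sees the gradient $2$. Clients 2 and 3 start in $[1,\infty)$, where their gradient is $-c$. By (2) they move only to the right, so they always see $-c$.

Put $D_i=\sqrt{\hat v_i^{r,k}}+\epsilon$, and note that $D_2=D_3$. By (4), each $\hat v_i^{r,k}$ is a convex combination of squared gradients seen so far, and $\hat v_1^{r,k}-\hat v_2^{r,k}=w_{r,k}(4-c^2)$. Hence

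$$
\frac{2+\epsilon}4\le D_i\le2+\epsilon,\qquad D_1-D_2\ge\frac{w_{r,k}(4-c^2)}4\ge\frac34w_{r,k}.
$$

The mean of the three preconditioned gradients at step $k$ is therefore

$$
\frac23\Big(\frac1{D_1}-\frac c{D_2}\Big)=\frac23\Big(\frac\delta{D_2}-\frac{D_1-D_2}{D_1D_2}\Big)\le\frac{\omega-2w_{r,k}}{4(2+\epsilon)^2}.
$$

By (5), the mean of $2w_{r,k}$ over $k$ is at least $w_r\ge\omega$. So (6) gives $\Delta_G^{r+1}\le\alpha\Delta_G^r\le0$, and (3) gives $x^{r+1}\ge x^r\ge1$. ∎

### B.2 Proof of Theorem 3

We use the standard two-point argument. Start from $x^0=0$ and take

$$
f_1(x)=\frac{H(x)}N\pm\frac x2,\qquad f_i(x)=\frac{H(x)}N\quad(i\ge2).
$$

The two global objectives satisfy $f_\pm'=(H'\pm\frac12)/N$. Both instances have $L=1/N$, $\Delta=1/(8N)$, $G=1$ and the same $\zeta^2\le1/(4N)$.

Run the algorithm on both instances with the same randomness. With probability at least $1-RS/N=\frac12$, client 1 is never selected, and the two runs coincide. At every point $x$,

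$$
\tfrac12\big(|f_+'(x)|^2+|f_-'(x)|^2\big)\ge\frac1{4N^2}.
$$

Hence $\mathcal G_R\ge1/(8N^2)=L\Delta$ for at least one sign. Finally, $\sigma^2\le1/(4NS)$ and $SR=N/2$ give $\sqrt{L\Delta\sigma^2/R}\le1/(4N^2)=2L\Delta$. ∎
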